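# When Momentum Filtering Mitigates Forgetting: Exact Laws for Wide Gated Layers and Single-Example Edits of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning on a new task changes a model's behavior on old ones. The Momentum-Filtered Optimizer (MoFO) limits this damage by applying Adam only to the fraction $\alpha$ of parameters with the largest momenta. Its success has been attributed to staying near the pre-trained weights. We compute its forgetting exactly in two limits of large width and small learning rate.

First, we train the output weights of a gated layer with Gaussian features on a smooth loss, with full batches or high-dimensional gradient noise, and stop before a critical point. MoFO and Adam learn the same sequence of functions on the new task. Each increment of learning is copied to the old task with an explicit scalar factor. If the expected ratio of old gate to new gate decreases with the new gate, every nontrivial filter has a smaller factor than Adam.

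Second, we fine-tune the hidden layers of a ReLU network of any fixed depth, in the kernel regime, on one example. The disturbance at every non-collinear unit input decreases strictly as $\alpha$ decreases below $1/4$, and eventually falls below that of gradient descent. Yet the distance traveled tends to infinity as $\alpha\to0$. In both models, filtering works by selecting task-specific parameters, whether or not it shortens the distance.

## 1 Introduction

A fine-tuning method should learn the new task while preserving what the model already knows, often without access to the pre-training data. Chen et al. (2025) proposed MoFO for this purpose. In their experiments it learns about as well as Adam, forgets less, and compares favorably with penalties on the distance to the pre-trained model.

Their explanation is that partial updates end closer to the starting point. Its theoretical support is one example, a product of squared affine functions with one coordinate updated per step. They leave a fuller analysis open. Recent LoRA experiments complicate the picture: Jin (2026) finds that MoFO can forget more than AdamW at equal distance. The basic question therefore remains:

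*For the same amount of learning, how much does momentum filtering change forgetting, and why?*

Exact theories of forgetting usually treat gradient descent, whose update is linear in the gradient. MoFO is discontinuous, has memory, and couples coordinates through a ranking. We analyze this update itself, with both moment estimates and no stabilizing constant. Our contributions are as follows.

- **An exact law.** For a wide gated layer with Gaussian features and a small learning rate, we compute the learning, forgetting and distance of MoFO (Theorem 1). The loss may be nonconvex, and the gradient may carry high-dimensional noise.
- **A criterion.** In that model, filtering helps if a certain function $q$ of the gate size is decreasing, hurts if it is increasing, and has no effect if it is constant (Theorem 2). For ReLU gates with uncorrelated pre-activations, the limiting forgetting vanishes as $\alpha\to0$. That of Adam and gradient descent does not.
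- **Distance obeys a different law.** With full batches, strong filtering moves arbitrarily farther than Adam if the gates have finite variance. It stays arbitrarily closer if their tail is heavier than $x^{-2}$ (Theorem 3).
- **Deep networks.** For single-example edits of wide deep ReLU networks in the kernel regime, the criterion holds automatically. We obtain an explicit filtered analogue of the neural tangent kernel (Theorem 4).

## 2 Momentum Filtering in a Wide Gated Layer

### 2.1 Motivation

Suppose a unit has gain $s$ on the new task and gain $\tilde s$ on the old one. Moving its weight buys progress in proportion to $s$ and causes damage in proportion to $\tilde s$. The expected damage per unit of progress is

$$q(s)=\mathbb E[\tilde S\mid S=s]/s .$$

An optimizer pays an average of $q$ over the units that it uses. Adam's normalization erases $s$, so all active units move equally far on average. Gradient descent moves them in proportion to $s$. MoFO ranks momenta *before* normalizing them, so it favors large $s$ much more strongly.

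For ReLU units, $q$ decreases by regression to the mean. A unit that is unusually active on the new task is, on average, less so on another.

### 2.2 Formulation

**The optimizer.** Fix $0\le\beta_1<\sqrt{\beta_2}<1$. Let $\hat m_t,\hat v_t$ be Adam's bias-corrected averages of the gradients and their squares, started from zero. MoFO takes the step

$$\theta_t=\theta_{t-1}-\eta u_t,\qquad u_t=\mathrm{FLT}_\alpha(\hat m_t)\odot\hat m_t/\sqrt{\hat v_t},$$

with $0/0=0$. In a block of size $d$, the mask $\mathrm{FLT}_\alpha$ keeps the $\lceil\alpha d\rceil$ entries of largest magnitude. Adam is the case $\alpha=1$.

In each coordinate, $|\hat m_t|\le\sum_k\beta_1^k|g_{t-k}|$ and $\hat v_t\ge(1-\beta_2)\beta_2^kg_{t-k}^2$. Hence, as in Chen et al. (2025), $\|u_t\|_\infty\le C_\beta$ for a constant depending only on $\beta_1,\beta_2$.

**The model.** A layer has $d$ units and input $x\in\mathbb R^n$. Unit $i$ outputs $s_i\langle w_i,x\rangle$ on the new task and $\tilde s_i\langle w_i,x\rangle$ on the old task. This is a gated linear unit whose gate reads the task context.

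We train the output weights as one block, from arbitrary pre-trained values. A displacement $\Delta=\theta-\theta_0$ changes the two predictions by $\langle y,x\rangle$ and $\langle\tilde y,x\rangle$, where

$$y=\frac1d\sum_i\Delta_is_iw_i,\qquad \tilde y=\frac1d\sum_i\Delta_i\tilde s_iw_i .$$

Thus $y$ measures learning and $\tilde y$ measures forgetting.

**Assumption 1 (features).** The triples $(s_i,\tilde s_i,w_i)$ are i.i.d. The vector $w_i\sim N(0,I_n)$ is independent of $(s_i,\tilde s_i)\sim(S,\tilde S)$. The law of $(S,\tilde S)$ is fixed, both gates are nonnegative and integrable, and $\alpha_+:=\mathbb P(S>0)>0$. As $d\to\infty$,

$$n/d\to0,\qquad nd^{-2}\sum_i(s_i^2+\tilde s_i^2)\to0\quad\text{in probability}.$$

For gates of finite variance, this only asks that $n=o(d)$. For fixed $n$, integrability suffices.

The fine-tuning loss is $\ell(y)$. At step $t$, coordinate $i$ receives the gradient $s_i\langle w_i,\xi_t\rangle/d$, where $\xi_t=\nabla\ell(y_{t-1})+\zeta_t$. Put $\omega=\nabla\ell/|\nabla\ell|$. Let $\gamma:[0,L]\to\mathbb R^n$ be the unit-speed gradient curve, with $\gamma(0)=0$ and $\gamma'=-\omega(\gamma)$.

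**Assumption 2 (task).** The loss may depend on $d$ and on the features, but $L$ and $C$ are fixed. On the $1/C$-neighborhood $\mathcal T$ of $\gamma$, the gradient is $C$-Lipschitz and $1/C\le|\nabla\ell|\le C$. There are a $C$-Lipschitz noise-to-signal ratio $\nu:\mathcal T\to[0,C]$ and numbers $\varepsilon_d\to0$ such that, whenever $y_{t-1}=y\in\mathcal T$,

$$\mathbb E_{t-1}\big(|\zeta_t|-\nu(y)|\nabla\ell(y)|\big)^2\le\varepsilon_d,\qquad \big\|\mathbb E_{t-1}\zeta_t\zeta_t^\top\big\|_{\rm op}\le\varepsilon_d .$$

Here $\mathbb E_{t-1}$ conditions on the features and the past.

Full-batch training has $\nu=0$, with any number of examples. Positive $\nu$ describes noise spread over many directions. One example is streaming Gaussian regression with a well-conditioned covariance $\Sigma$, bounded initial loss and batch size $B\asymp n\to\infty$. There $\nu^2=2\ell\operatorname{tr}\Sigma/(B|\nabla\ell|^2)$.

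## 3 Theoretical Analysis

### 3.1 The Forgetting Law

Let $Z,Z_0,Z_1,\dots$ be independent standard normals, independent of the gates. The stationary moments of a typical coordinate are

$$m=(1-\beta_1)\sum_{k\ge0}\beta_1^k(Z+\nu Z_k),\qquad v=(1-\beta_2)\sum_{k\ge0}\beta_2^k(Z+\nu Z_k)^2 .$$

Write $\sigma_\nu^2=\operatorname{Var}m$. Define $\tau\ge0$ by $\mathbb P(S|Z|>\tau)=\min(\alpha,\alpha_+)$. The *mean update* and the *gain* are

$$\psi_\nu(s,z)=\mathbb E\Big[\frac m{\sqrt v}\mathbf 1\{s|m|>\tau\sigma_\nu\}\,\Big|\,Z=z\Big],\qquad p_\nu(u)=\mathbb E\Big[\frac{Zm}{\sqrt v}\mathbf 1\{|m|>u\sigma_\nu\}\Big].$$

With the convention $p_\nu(\tau/0)=0$, the *speed* and the *transfer factor* are

$$A(\nu)=\mathbb E[S\,p_\nu(\tau/S)],\qquad c_\alpha(\nu)=\frac{\mathbb E[\tilde S\,p_\nu(\tau/S)]}{\mathbb E[S\,p_\nu(\tau/S)]}. \tag{1}$$

Lemma 1 shows that $A>0$. For full batches, $p_0(u)=\sqrt{2/\pi}\,e^{-u^2/2}$.

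**Theorem 1 (Forgetting law).** *Let Assumptions 1 and 2 hold and fix $\alpha\in(0,1]$. Let $d\to\infty$ and $\eta\to0$ at any relative rate. There is a nondecreasing random map $r\mapsto t(r)$ from $[0,L]$ to iteration counts such that, in probability and uniformly in $r$,*

$$|y_{t(r)}-\gamma(r)|\to0,\qquad \Big|\tilde y_{t(r)}-\int_0^rc_\alpha\big(\nu(\gamma(r'))\big)\,\gamma'(r')\,dr'\Big|\to0 .$$

*Moreover, $d^{-1}\|\Delta_{t(L)}\|_2^2-D_\alpha^2\to0$ in probability, where, for $w\sim N(0,I_n)$ independent of $S$,*

$$D_\alpha^2=\mathbb E V^2,\qquad V=\int_0^L\frac{\psi_{\nu(\gamma(r))}\big(S,\langle w,\gamma'(r)\rangle\big)}{A\big(\nu(\gamma(r))\big)}\,dr .$$

The curve $\gamma$ does not depend on $\alpha$. Filtering changes the number of steps, but it leaves the learned functions unchanged, including their predictions on unseen inputs of the new task.

If $\nu$ is constant, the law reads $\tilde y=c_\alpha y+o(1)$. For a quadratic pre-training loss minimized at the pre-trained model, the limiting excess loss of MoFO is then $(c_\alpha/c_1)^2$ times that of Adam at every point of the learning curve.

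**Proof sketch.** Because $n=o(d)$, every projection of the vectors $w_i$ looks Gaussian, even along directions chosen by the optimizer. Over a short window, the updates of coordinate $i$ therefore average to $\psi_\nu(s_i,\langle w_i,\omega\rangle)$. Components of $w_i$ orthogonal to $\omega$ cancel in the sums defining $y$ and $\tilde y$. Both vectors move along $-\omega$, with speeds $A$ and $c_\alpha A$. The full proof is in Appendix A.3.

### 3.2 When Filtering Mitigates Forgetting

Adam's factor does not depend on the noise. We compare it with the factor of gradient descent:

$$c_{\rm Adam}=c_1=\frac{\mathbb E[\tilde S\mathbf 1\{S>0\}]}{\mathbb ES},\qquad c_{\rm GD}=\frac{\mathbb E[S\tilde S]}{\mathbb ES^2}.$$

Let $q_*$ be the essential infimum of $q(S)$ on $\{S>0\}$.

**Theorem 2 (Comparison of optimizers).** *Let Assumption 1 hold. Suppose $q$ is continuous on $(0,\infty)$ and $q(S)$ is not almost surely constant on $\{S>0\}$. Let $\nu\ge0$ and $0<\alpha<\alpha_+$.*

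1. *If $q$ is nonincreasing, then $q_*<c_\alpha(\nu)<c_{\rm Adam}$, and $c_\alpha(\nu)\to q_*$ as $\alpha\to0$. Moreover, $c_\alpha(0)$ is strictly increasing in $\alpha$.*
2. *If $q$ is nondecreasing, then $c_\alpha(\nu)>c_{\rm Adam}$.*
3. *Suppose also that both gates have finite variance and $n\max_i(s_i^2+\tilde s_i^2)/d\to0$ in probability. Then $\tilde y=c_{\rm GD}\,y+o_{\mathbb P}(|y|)$, uniformly over displacements of the form $\Delta_i=s_i\langle w_i,\lambda\rangle$. If $q$ is nonincreasing, then $q_*<c_{\rm GD}<c_{\rm Adam}$.*

If $q$ is constant, all these factors coincide.

Part 3 covers gradient descent and SGD, with or without momentum. It also covers every stationary point of the loss with an $L_2$ penalty toward $\theta_0$. For decreasing $q$, a strong enough filter thus has a smaller factor than all of these methods. It approaches the best exchange rate offered by any gate size, without seeing the old gates.

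**Example 1 (ReLU gates).** Let $S=Z_+$ and $\tilde S=\tilde Z_+$, where $Z,\tilde Z$ are standard normals with correlation $\rho\in(-1,1)$. With $Z'$ an independent standard normal,

$$q(s)=\mathbb E\big(\rho+\sqrt{1-\rho^2}\,Z'/s\big)_+ .$$

The derivative of $\mathbb E(\rho+aZ')_+$ in $a>0$ is $\mathbb E[Z'\mathbf 1\{Z'>-\rho/a\}]>0$. So $q$ decreases strictly to $\rho_+$. Standard Gaussian integrals give

$$c_{\rm Adam}=\frac{1+\rho}2\ >\ c_{\rm GD}=\kappa_1(\rho)\ >\ \lim_{\alpha\to0}c_\alpha(\nu)=\rho_+ , \tag{2}$$

where $\kappa_1(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$ (Cho and Saul, 2009). At $\rho=0$ these values are $1/2$, $1/\pi$ and $0$.

### 3.3 Distance to the Pre-trained Model

**Theorem 3 (Distance).** *In Theorem 1, take $\nu=0$ and suppose $|\gamma(L)|$ stays bounded away from zero. Put $G=SZ$. Adam satisfies*

$$\sqrt{\alpha_+}\,\frac{|\gamma(L)|}{\mathbb ES}\le D_1\le\sqrt{\frac{\pi\alpha_+}2}\,\frac L{\mathbb ES}.$$

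*For $\alpha<\alpha_+$ and $R=\tau|\gamma(L)|/(2L)$, MoFO satisfies*

$$\frac{|\gamma(L)|}{2\,\mathbb E[G^2\mathbf 1\{|G|>R\}]^{1/2}}\le D_\alpha\le\frac{L\sqrt\alpha}{\mathbb E[|G|\mathbf 1\{|G|>\tau\}]},$$

*with equality on the right if $\gamma$ is straight. As $\alpha\to0$, uniformly in $d$:*

- *$D_\alpha/D_1\to\infty$ if $\mathbb ES^2<\infty$;*
- *$D_\alpha/D_1\to0$ if $x^2\mathbb P(S>x)\to\infty$.*

Distance depends on the law of $S$ alone, while forgetting depends on the relation between $S$ and $\tilde S$. Neither comparison implies the other.

**Example 2 (Distance and forgetting disagree).** With ReLU gates and small $\alpha$, MoFO moves much farther than Adam and forgets less. Now fix $n$, let $\mathbb P(S>x)=x^{-3/2}$ for $x\ge1$, and let $\tilde S=S^2/(1+S)$. Then $q$ is increasing, so for small $\alpha$ MoFO stays much closer than Adam and forgets more.

### 3.4 Deep ReLU Networks

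The same mechanism operates in ordinary networks with no task gates. Let $\phi(z)=\sqrt2\,z_+$ and consider the width-$N$ network

$$z^0=W^0x,\qquad z^l=\frac{W^l\phi(z^{l-1})}{\sqrt N}\quad(1\le l\le H),\qquad f(x)=\frac{W^{H+1}\phi(z^H)}{\sqrt N}.$$

All weights are first drawn independently from $N(0,1)$. The square matrices $W^1,\dots,W^H$ may then be changed arbitrarily by $o(\sqrt N)$ in operator norm, which allows pre-training in the kernel regime. Call the resulting function $f_0$.

Fix unit inputs $x,\tilde x$ with $\rho_0=\langle x,\tilde x\rangle\in(-1,1)$. We train the square matrices, one block each, on the loss $\ell(f(x)-f_0(x))$. Here $\ell$ is a fixed $C^1$ function with $\ell'<0$ on $[0,L]$. Training stops when $f(x)-f_0(x)$ first reaches $L$.

Put $\rho_l=\kappa_1(\rho_{l-1})$ and $\kappa_0(\rho)=1-\arccos(\rho)/\pi$. For independent standard normals $Z,Z'$, now define $\tau$ by $\mathbb P(|ZZ'|>\tau)=\min(4\alpha,1)$. The full-batch factor of Example 1 at this threshold is

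$$k_\tau(\rho)=\frac{\mathbb E[\tilde Z_+\,e^{-\tau^2/(2Z^2)}\mathbf 1\{Z>0\}]}{\mathbb E[Z_+\,e^{-\tau^2/(2Z^2)}]} .$$

**Theorem 4 (Filtered tangent kernel).** *Fix $H\ge1$ and $\alpha\in(0,1]$. Run MoFO with learning rate $\eta/N$, where $N\to\infty$ and $\eta\to0$. At the stopping time, in probability,*

$$\frac{f(\tilde x)-f_0(\tilde x)}L\to\Theta_\alpha:=\frac1H\sum_{l=1}^Hk_\tau(\rho_{l-1})\prod_{j=l}^H\kappa_0(\rho_j), \tag{3}$$

$$\sum_{l=1}^H\|\Delta W^l\|_F^2\to\frac{L^2}H\,\frac{\mathbb P(|ZZ'|>\tau)}{\mathbb E[|ZZ'|\mathbf 1\{|ZZ'|>\tau\}]^2}. \tag{4}$$

*The number $\Theta_\alpha$ is positive, strictly increasing in $\alpha\in(0,1/4]$, and equal to Adam's value for $\alpha\ge1/4$. If $\Theta_{\rm GD}$ denotes (3) with $\kappa_1$ in place of $k_\tau$, then*

$$\lim_{\alpha\to0}\Theta_\alpha<\Theta_{\rm GD}<\Theta_1 .$$

*The limit (4) tends to infinity as $\alpha\to0$.*

The number $\Theta_{\rm GD}$ is the normalized neural tangent kernel of the trained layers. It is the corresponding ratio for gradient descent (Jacot et al., 2018). The ordering therefore holds at every depth and for every such pair of inputs: Adam disturbs the old prediction most, gradient descent less, and strongly filtered Adam least.

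Moderate filtering also shortens the distance. A numerical evaluation of (4) gives about $1.41L^2/H$ at $\alpha\approx0.066$, against $\pi^2L^2/(4H)\approx2.47L^2/H$ for Adam. As $\alpha$ decreases to zero, the distance grows again while the disturbance keeps falling.

## 4 Related Works

**Theory of forgetting.** Doan et al. (2021) express forgetting through tangent-kernel overlaps. Evron et al. (2022) and Schliserman et al. (2026) study it through sequential projections. Liu et al. (2026) compare norm-based optimizers under assumptions linking them to the pre-training optimizer. The preprint arXiv:2612.28623 predicts forgetting with a preconditioned kernel, which it treats as a testable approximation for AdamW. To our knowledge, the only earlier theorem on the forgetting of MoFO is the example of Chen et al. (2025).

**Adaptive optimizers in large models.** Malladi et al. (2023) introduced sign-based kernels for fine-tuning. The Adam case of (3) is an evaluation of their asymmetric kernel. Yang and Littwin (2023) derive infinite-width limits for entrywise optimizers, and Xiao et al. (2024) derive high-dimensional risk curves for signSGD. Our results add the ranking step, the comparison at equal learning, and the monotonicity of the noisy gain for all admissible $\beta_1,\beta_2$.

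**Ideas used here.** The Gaussian cancellation behind Theorem 1 goes back to Bussgang (1952). Uniform Gaussianity of projections for $n=o(d)$ is studied by Bickel et al. (2018). Our gated layer is related to the gated linear networks of Saxe et al. (2022). French (1991) proposed reducing interference by concentrating on the most active units. Ashley et al. (2021) observed that Adam can forget more than SGD, in agreement with (2).

## 5 Conclusion and Limitations

In two wide-network limits, we computed how momentum filtering changes forgetting at equal learning. It helps when the units that respond most to the new task are also the most specific to it. ReLU units with Gaussian pre-activations have this property automatically. The benefit does not require a shorter distance to the pre-trained weights.

Several limitations remain. The features are Gaussian and essentially fixed, so feature learning is not covered. The learning rate is constant and small, and training stops before a critical point. General datasets and gradient noise are covered only for the gated layer. Finally, $\alpha\to0$ is taken after the width limit, so the results do not identify the best update fraction at finite width.

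## Appendix A: Proofs

**Roadmap.** Section A.1 studies the gain, and Section A.2 controls the features uniformly over directions. Section A.3 averages the optimizer and proves Theorem 1. Sections A.4–A.6 prove Theorems 2–4.

### A.1 The Gain of the Filter

**Lemma 1.** *For each $\nu\ge0$, the function $p_\nu$ is positive and strictly decreasing on $[0,\infty)$. Also, $\log p_\nu(u)\sim-u^2/2$ as $u\to\infty$.*

*Proof.* We remove the denominator with the identity

$$v^{-1/2}=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}e^{-\lambda v}\,d\lambda .$$

Let $\mathbb E_\lambda$ denote expectation under the law tilted by $e^{-\lambda v}$. Put $g_k=Z+\nu Z_k$, $b_k=(1-\beta_2)\beta_2^k$ and $h_k=(1+2\lambda\nu^2b_k)^{-1}$.

Complete the square. Under the tilt and given $Z$, the $g_k$ are independent with laws $N(h_kZ,\nu^2h_k)$. The density of $Z$ is multiplied by a constant times $\exp(-\lambda Z^2\sum_kb_kh_k)$, so $Z$ remains a centered normal.

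Thus $(Z,m)$ is a centered Gaussian pair under the tilt, and its covariance is positive because every $h_k>0$. Hence $\mathbb E_\lambda[Z\mid m]=a_\lambda m$ with $a_\lambda>0$. Since $|m|/\sqrt v\le C_\beta$, Fubini's theorem applies and gives

$$p_\nu(u)=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}\,\mathbb E[e^{-\lambda v}]\,a_\lambda\,\mathbb E_\lambda\big[m^2\mathbf 1\{|m|>u\sigma_\nu\}\big]\,d\lambda .$$

This is positive and strictly decreasing in $u$.

As $\lambda\to0$, the tilted variance of $m$ tends to $\sigma_\nu^2$. Restricting the integral to $[\delta,2\delta]$, with $\delta$ arbitrarily small, gives $\liminf u^{-2}\log p_\nu(u)\ge-1/2$. For every $\epsilon\in(0,1)$, Hölder's inequality gives $p_\nu(u)\le C_\epsilon\,\mathbb P(|m|>u\sigma_\nu)^{1-\epsilon}$. This is the matching upper bound. ∎

### A.2 Uniform Control of the Features

In weak limits, we treat $0$ as an isolated point of the range of $s$. Thus $\mathbf 1\{s>0\}$ counts as continuous.

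**Lemma 2.** *Under Assumption 1, there are events of probability tending to one such that every sequence of feature arrays taken from them has the following properties.*

*(a) For fixed $K$ and any vectors $e_1,\dots,e_K$ whose Gram matrices converge to $\Gamma$, the empirical law of $(s_i,\tilde s_i,\langle w_i,e_1\rangle,\dots,\langle w_i,e_K\rangle)$ converges weakly to $\mathrm{Law}(S,\tilde S)\otimes N(0,\Gamma)$.*

*(b) $d^{-1}\sum_i\langle w_i,e\rangle^2\le4|e|^2$ for all $e$.*

*(c) Uniformly over unit $e$, the sum $d^{-1}\sum_i(s_i+\tilde s_i)|\langle w_i,e\rangle|$ is bounded, and any $o(d)$ of its terms contribute $o(1)$.*

*Proof.* For a bounded function $\chi$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{|e|\le R}\Big|\frac1d\sum_i\chi(s_i,\tilde s_i)\big(\exp(\mathrm i\langle w_i,e\rangle)-\exp(-|e|^2/2)\big)\Big|\le8R\|\chi\|_\infty\sqrt{n/d}.$$

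Take integer $R$ and a countable convergence-determining family of functions $\chi$. The law of large numbers for $\chi$ and Lévy's continuity theorem, applied to linear combinations of the $e_k$, yield (a).

Property (b) is the standard operator-norm bound for a Gaussian matrix with $n=o(d)$.

For (c), set $a_i=(s_i+\tilde s_i)\mathbf 1\{s_i+\tilde s_i>R\}$. Conditionally on the gates, the same two inequalities give

$$\mathbb E\sup_{|e|=1}\Big|\frac1d\sum_ia_i\big(|\langle w_i,e\rangle|-\sqrt{2/\pi}\big)\Big|\le\frac{4\sqrt n\,\|a\|_2}d .$$

This tends to zero in probability by Assumption 1. So the large gates contribute at most $\mathbb E[(S+\tilde S)\mathbf 1\{S+\tilde S>R\}]+o_{\mathbb P}(1)$. By (b), the remaining terms in an index set $I$ contribute at most $2R\sqrt{|I|/d}$. Let $R\to\infty$.

Only countably many convergences in probability were used, so a diagonal choice supplies the events. ∎

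We now condition on such a sequence of features. Write $\psi_i(\nu,\omega)=\psi_\nu(s_i,\langle w_i,\omega\rangle)$. Let

$$K(\nu,\nu',\rho)=\mathbb E[\psi_\nu(S,Z)\psi_{\nu'}(S,\tilde Z)],$$

where the standard normals $Z,\tilde Z$ have correlation $\rho$ and are independent of $S$.

**Lemma 3.** *The functions $A$, $c_\alpha$ and $K$ are continuous. Uniformly over $\nu,\nu'\in[0,C]$ and unit vectors $\omega,\omega'$,*

$$\frac1d\sum_is_iw_i\psi_i(\nu,\omega)=A(\nu)\omega+o(1),\qquad \frac1d\sum_i\tilde s_iw_i\psi_i(\nu,\omega)=c_\alpha(\nu)A(\nu)\omega+o(1),$$

$$\frac1d\sum_i\psi_i(\nu,\omega)\psi_i(\nu',\omega')=K(\nu,\nu',\langle\omega,\omega'\rangle)+o(1).$$

*Proof.* For each $\nu$, the events $\{v=0\}$ and $\{S>0,\ S|m|=\tau\sigma_\nu\}$ are null. By bounded convergence, $\psi$ is jointly continuous at $(\nu,s,z)$ for almost every $(s,z)$ under the law of $(S,Z)$. This proves the continuity claims.

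Test the first identity against a unit vector $e$. By compactness, it suffices to consider sequences along which $\nu$ converges and $\langle e,\omega\rangle\to\rho$. Lemma 2(a), the continuous mapping theorem and the uniform integrability in Lemma 2(c) give the limit

$$\mathbb E[S\tilde Z\psi_\nu(S,Z)]=\rho\,\mathbb E[SZ\psi_\nu(S,Z)]=\rho A(\nu).$$

The second identity follows with $\tilde S$ as the prefactor. The third follows by the same compactness argument, with a bounded integrand. ∎

### A.3 Proof of Theorem 1

Set $T=1+L/\min_{[0,C]}A$. Let $t_*$ be the first time at which $\eta t\ge T$ or $y_t$ is farther than $1/(2C)$ from $\gamma$. By Lemma 2(c), each step changes $y$ and $\tilde y$ by $O(\eta)$. Write $\nu_t=\nu(y_t)$ and $\omega_t=\omega(y_t)$.

**Lemma 4 (Averaging).** *There are integers $J=J_d$ with $\eta J\to0$ such that, in probability,*

$$\max_{k:\,(k-1)J\le t_*}\ \frac1d\sum_i\Big|\Delta_{i,kJ}+\eta J\sum_{j<k}\psi_i(\nu_{jJ},\omega_{jJ})\Big|\to0 .$$

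*Proof.* First fix $J$. Take any deterministic sequence $t=t_d\to\infty$ and work on $\{t\le t_*\}$. For large $d$, the next $J$ iterates remain in $\mathcal T$.

**Step I: the moments.** Put $\bar\xi_j=\xi_{t+j}/|\nabla\ell(y_t)|$ and $\bar\zeta_j=\zeta_{t+j}/|\nabla\ell(y_t)|$. For each fixed integer $j\le J$, we have $\bar\xi_j=\omega_t+\bar\zeta_j+O(\eta)$.

By Assumption 2, $|\bar\zeta_j|-\nu_t\to0$ in probability, and distinct $\bar\zeta_j$ are asymptotically orthogonal. They are also asymptotically orthogonal to $\omega_t$, because $\omega_t$ is within $O(\eta)$ of the vector $\omega_{t+j-1}$, which is known before $\zeta_{t+j}$ is drawn.

By Lemma 2(a), finitely many projections $\langle w_i,\bar\xi_j\rangle$ have asymptotically the joint empirical law of the variables $Z+\nu_tZ_j$. This holds jointly with $s_i$ and with $\langle w_i,\omega_t\rangle$, which plays the role of $Z$.

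For $s_i>0$, divide the gradients of coordinate $i$ by $s_i|\nabla\ell(y_t)|/d$. By Lemma 2(b), deleting all lags $k\ge M$ changes its normalized first moment and root second moment, in empirical root mean square, by at most

$$2\sum_{k\ge M}\beta_1^k|\bar\xi_{j-k}|\qquad\text{and}\qquad2\Big(\sum_{k\ge M}\beta_2^k|\bar\xi_{j-k}|^2\Big)^{1/2},$$

respectively. On $\{t\le t_*\}$, both have expectation tending to zero as $M\to\infty$, uniformly in $d$. The bias corrections tend to one.

Consequently, the joint empirical law of $s_i$, $\langle w_i,\omega_t\rangle$ and the normalized moments at times $t+1,\dots,t+J$ approaches that of $(S,Z,(m_j,v_j)_{j\le J})$. The convergence is in bounded-Lipschitz distance and in probability. Here $(m_j,v_j)$ are the stationary averages of the two-sided sequence $(Z+\nu_tZ_j)_j$.

**Step II: the filter.** At one of these times, compare two sets of coordinates. The first consists of those selected by MoFO that have nonzero momentum. The second consists of those whose normalized score $s_i|m_{i,j}|$ exceeds $\tau\sigma_{\nu_t}$.

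Both are top sets of the same score, so one contains the other. By Step I, both have size $(\min(\alpha,\alpha_+)+o_{\mathbb P}(1))d$. They therefore differ in $o_{\mathbb P}(d)$ coordinates.

Put $U_j=(m_j/\sqrt{v_j})\mathbf 1\{S|m_j|>\tau\sigma_\nu\}$ and

$$e_J(\nu)=\mathbb E\Big|\frac1J\sum_{j=1}^JU_j-\psi_\nu(S,Z)\Big| .$$

The updates are bounded, so continuous mapping gives

$$B_t:=\frac1d\sum_i\Big|\frac1J\sum_{j=1}^Ju_{i,t+j}-\psi_i(\nu_t,\omega_t)\Big|=e_J(\nu_t)+o_{\mathbb P}(1).$$

**Step III: summation.** Given $(S,Z)$, the sequence $U_j$ is stationary and ergodic with mean $\psi_\nu(S,Z)$. Hence $e_J(\nu)\to0$ as $J\to\infty$. Each $e_J$ is continuous and $e_{2J}\le e_J$. By Dini's theorem, the convergence is uniform on $[0,C]$ along powers of two.

Since $B_t$ is bounded and $t_d\to\infty$ was arbitrary,

$$\limsup_{d\to\infty}\ \mathbb E\Big[\eta J\sum_{j:\,jJ\le t_*}B_{jJ}\Big]\le T\sup_\nu e_J(\nu).$$

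The quantity in brackets dominates the maximum in the lemma. Let $J=J_d$ grow sufficiently slowly through powers of two. ∎

**Completion of the proof.** Define the clock $r_k=\eta J\sum_{j<k}A(\nu_{jJ})$. The error vector in Lemma 4 has bounded entries and vanishing mean absolute value. By Lemma 2(c), it contributes $o_{\mathbb P}(1)$ to $y$ and $\tilde y$. Lemma 3 then gives, uniformly in $k$,

$$y_{kJ}=-\sum_{j<k}(r_{j+1}-r_j)\,\omega_{jJ}+o_{\mathbb P}(1),$$

$$\tilde y_{kJ}=-\sum_{j<k}(r_{j+1}-r_j)\,c_\alpha(\nu_{jJ})\,\omega_{jJ}+o_{\mathbb P}(1).$$

The field $\omega$ is Lipschitz on $\mathcal T$, uniformly in $d$. Grönwall's inequality gives $|y_{kJ}-\gamma(r_k)|=o_{\mathbb P}(1)$ while $r_k\le L$. With probability tending to one, neither condition defining $t_*$ therefore occurs while $r_k\le L$.

Set $t(r)=kJ$ for the largest $k$ with $r_k\le r$. The formula for $\tilde y$ follows from its Riemann sum and the uniform continuity of $c_\alpha$. Finally, Lemmas 3 and 4 give

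$$\frac{\|\Delta_{kJ}\|_2^2}d=(\eta J)^2\sum_{j,j'<k}K\big(\nu_{jJ},\nu_{j'J},\langle\omega_{jJ},\omega_{j'J}\rangle\big)+o_{\mathbb P}(1).$$

At $kJ=t(L)$, this is a Riemann sum for $\mathbb EV^2$, up to $o_{\mathbb P}(1)$. ∎

### A.4 Proof of Theorem 2

Let $Q$ be the law of $S$ reweighted by $S$. Then $c_{\rm Adam}=\mathbb E_Qq$. The other factors have the form $\mathbb E_Q[qh]/\mathbb E_Qh$, where $h(s)=p_\nu(\tau/s)$ for MoFO and $h(s)=s$ for gradient descent.

Both weights are positive and strictly increasing, the first by Lemma 1. For independent $S,S'\sim Q$,

$$2\operatorname{Cov}_Q(q,h)=\mathbb E\big[(q(S)-q(S'))(h(S)-h(S'))\big].$$

This is strictly negative for nonincreasing $q$ and strictly positive for nondecreasing $q$. That proves the comparisons with Adam. A positively weighted average of the nonconstant variable $q(S)$ exceeds $q_*$.

For $\nu=0$ and $\tau'>\tau$, the ratio of the two weights is $\exp(-(\tau'^2-\tau^2)/(2s^2))$, which is strictly increasing in $s$. The covariance argument, applied under the law weighted at $\tau$, proves monotonicity in $\alpha$.

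Let $q$ be nonincreasing and take $0<s_1<s_2<\operatorname{ess\,sup}S$. Splitting (1) at $s_1$ gives

$$c_\alpha(\nu)\le q(s_1)+\frac{\mathbb E\tilde S}{s_2\,\mathbb P(S\ge s_2)}\cdot\frac{p_\nu(\tau/s_1)}{p_\nu(\tau/s_2)} .$$

As $\alpha\to0$, we have $\tau\to\infty$, and the last ratio vanishes by Lemma 1. Letting $s_1\uparrow\operatorname{ess\,sup}S$ proves $c_\alpha(\nu)\to q_*$.

For part 3, Bernstein's inequality and a $1/4$-net of the sphere give the standard bound

$$\mathbb E\Big\|\sum_ia_i(w_iw_i^\top-I)\Big\|_{\rm op}\le C'\big(\sqrt n\,\|a\|_2+n\|a\|_\infty\big).$$

Apply it conditionally on the gates, with $a_i=s_i^2/d$ and with $a_i=s_i\tilde s_i/d$. The right side vanishes in probability, since $n\|a\|_\infty\to0$ and $\|a\|_2^2\le\|a\|_1\|a\|_\infty$. Thus, uniformly in $\lambda$,

$$y=\mathbb E[S^2]\lambda+o_{\mathbb P}(|\lambda|),\qquad \tilde y=\mathbb E[S\tilde S]\lambda+o_{\mathbb P}(|\lambda|).\qquad∎$$

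### A.5 Proof of Theorem 3

For $\nu=0$, we have $\psi_0(s,z)=\operatorname{sign}(z)\mathbf 1\{s|z|>\tau\}$ and $A=\mathbb E[|G|\mathbf 1\{|G|>\tau\}]$. Minkowski's inequality gives both upper bounds, with equality when $\gamma'$ is constant.

Gaussian symmetry gives $\mathbb E[SwV]=\gamma(L)$. Put $e=\gamma(L)/|\gamma(L)|$. For Adam, $V=\mathbf 1\{S>0\}V_0(w)$ for a function $V_0$ of $w$ alone. Therefore

$$|\gamma(L)|=\mathbb ES\cdot\mathbb E[\langle w,e\rangle V_0]\le\mathbb ES\cdot D_1/\sqrt{\alpha_+}.$$

For $\alpha<\alpha_+$, we have $A\ge\tau\alpha$, so $\mathbb E|V|\le L\alpha/A\le L/\tau$. The variable $S\langle w,e\rangle$ has the law of $G$. Splitting at level $R$ gives

$$|\gamma(L)|\le RL/\tau+D_\alpha\,\mathbb E[G^2\mathbf 1\{|G|>R\}]^{1/2}.$$

This is the stated lower bound. It diverges as $\alpha\to0$ if $\mathbb ES^2<\infty$.

Finally, $D_\alpha\le L/(\tau\sqrt\alpha)$ and $\alpha\ge\mathbb P(|Z|>1)\,\mathbb P(S>\tau)$. Hence $D_\alpha\to0$ if $\tau^2\mathbb P(S>\tau)\to\infty$. ∎

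### A.6 Proof of Theorem 4

Define the backward signals by

$$b^H=(W^{H+1})^\top,\qquad \delta^l=\phi'(z^l)\odot b^l,\qquad b^{l-1}=(W^l)^\top\delta^l/\sqrt N .$$

Then $N\,\partial f(x)/\partial W^l_{ij}=\delta_i^l\phi(z_j^{l-1})$. Let $X_{ij}^l$ be this quantity at the Gaussian draw. Tildes refer to the input $\tilde x$.

We use the following case of the master theorem for backpropagation in Yang (2020). At the Gaussian draw, the empirical law of $(z_i^l,\tilde z_i^l,b_i^l,\tilde b_i^l)$ converges almost surely, with all moments, to a centered Gaussian law with unit variances. The first pair has correlation $\rho_l$. The second pair is independent of the first and has correlation $\prod_{j>l}\kappa_0(\rho_j)$.

We also use $\|W^l\|_{\rm op}=O(\sqrt N)$. Empirical laws over pairs $(i,j)$ are products of a row law and a column law, so they converge too.

**Step I: the Jacobian stays fixed.** Fix $T$. Consider times $t\le T/\eta$ until $f(x)-f_0(x)$ leaves a compact neighborhood of $[0,L]$ on which $\ell'<0$.

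Each step changes a weight matrix by at most $C_\beta\eta$ in Frobenius norm. All weights therefore remain within $o(\sqrt N)$ of the Gaussian draw in operator norm. Induction over layers shows that each $z^l$ stays within $o(\sqrt N)$ of its Gaussian value, and that its path during fine-tuning has Euclidean length $O(1)$.

By Minkowski's inequality, the vector of coordinatewise maximal deviations over the whole run has norm $o(\sqrt N)$. The limiting pre-activations have no atom at zero. Hence only $o(N)$ neurons ever reach zero or change sign.

The bounded fourth moments of $b^l$ show that these neurons carry $o(\sqrt N)$ of its Euclidean norm. Backward induction now shows that each $\delta^l$ changes by $o(\sqrt N)$. Thus the scaled Jacobians differ from $X^l$ and $\tilde X^l$ by $o(1)$ in root mean square.

This holds uniformly along the segments between iterates, for any choice of $\phi'(0)\in[0,\sqrt2]$. In particular, each step changes $f(x)$ by $O(\eta)$.

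**Step II: the update.** The bias-corrected moments are averages whose weights at lag $k$ are at most $\beta_1^k$ and $\beta_2^k$. By Step I and uniform continuity of $\ell'$,

$$N\hat m_t^l=\ell'X^l+o(1),\qquad N\sqrt{\hat v_t^l}=|\ell'X^l|+o(1)$$

in root mean square, uniformly in $t$. Here $\ell'$ is evaluated at the current output.

The limiting law of $X^l$ is that of $2b\,Z_+\mathbf 1\{z>0\}$, for independent standard normals $b,Z,z$. Its only atom is at zero and has mass $3/4$. All but $o(N^2)$ of the zero entries touch a neuron that stays inactive throughout. Their gradients and updates are exactly zero.

On the remaining entries, the comparison of nested top sets from Lemma 4 applies. Uniformly in $t$,

$$\frac1{N^2}\sum_{ij}\big(u_{ij,t}^l+U_{ij}^l\big)^2\to0,\qquad U_{ij}^l=\operatorname{sign}(X_{ij}^l)\mathbf 1\{|X_{ij}^l|>2\tau\}.$$

**Step III: the outputs.** Integrate the Jacobian along each step. The outputs at $x$ and $\tilde x$ increase by $\eta\sum_l\mathbb E[X^lU^l]+o(\eta)$ and $\eta\sum_l\mathbb E[\tilde X^lU^l]+o(\eta)$, with expectations under the limiting laws.

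Put $h(Z)=\sqrt{2/\pi}\,e^{-\tau^2/(2Z^2)}\mathbf 1\{Z>0\}$. We have

$$\mathbb E\big[|b|\mathbf 1\{|b|Z_+>\tau\}\mid Z\big]=h(Z),\qquad \mathbb E[\tilde b\mid b]=b\prod_{j>l}\kappa_0(\rho_j),$$

and $\mathbb P(z>0,\tilde z>0)=\kappa_0(\rho_l)/2$. Therefore

$$\mathbb E[X^lU^l]=\mathbb E[Z_+h(Z)]=:a,\qquad \mathbb E[\tilde X^lU^l]=\mathbb E[\tilde Z_+h(Z)]\prod_{j=l}^H\kappa_0(\rho_j),$$

where $Z,\tilde Z$ have correlation $\rho_{l-1}$.

Choose $T>L/(Ha)$. Training stops at $\eta t=L/(Ha)+o(1)$, which gives (3). Since

$$a=\tfrac12\mathbb E\big[|ZZ'|\mathbf 1\{|ZZ'|>\tau\}\big],\qquad \mathbb P(U^l\ne0)=\tfrac14\mathbb P(|ZZ'|>\tau),$$

we also obtain (4).

**Step IV: the comparisons.** Every $\rho_l$ lies in $(-1,1)$, so every $\kappa_0(\rho_l)$ is positive. Theorem 2 and Example 1 show that $k_\tau(\rho)$ decreases strictly in $\tau$, from $(1+\rho)/2$ to $\rho_+$, and that $\kappa_1(\rho)$ lies strictly between these values. Summing over layers proves the claims about $\Theta_\alpha$.

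By Cauchy–Schwarz, the last fraction in (4) is at least $1/\mathbb E[(ZZ')^2\mathbf 1\{|ZZ'|>\tau\}]$. This tends to infinity as $\alpha\to0$. ∎
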